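\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{Armijo}{Armijo step size}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}

\begin{document}
\title{A short convergence proof for the generalized conditional gradient
method in multiobjective composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
This note concerns the generalized conditional gradient method for minimizing
several objectives at once, each the sum of a continuously differentiable
function and a lower semicontinuous convex function. Assun\c c\~ao, Ferreira,
and Prudente proved that, with Armijo step sizes, all limit points of the method
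are Pareto critical. We prove this in two paragraphs, using one estimate and a
count, with no extraction of subsequences and no case analysis on the limiting
behavior of the step sizes. The same argument shows that the line search is
finite and that the gap tends to zero along the whole sequence. An example shows
that continuity of the gradients cannot be dropped.

\section{Introduction}

In multiobjective optimization several criteria are minimized together. Since
they usually conflict, one looks for points at which no direction improves all
of them to first order, the {\it Pareto critical points}. Descent methods that
seek such points directly have been widely studied since the work of Fliege and
Svaiter~\cite{FS}.

Here we are interested in the {\it composite} problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} F(x):=(f_1(x),\ldots,f_m(x)),\qquad f_j:=g_j+h_j,
\end{equation}
in which the $h_j$ are continuously differentiable, and the $g_j$ are convex,
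lower semicontinuous, and simultaneously finite exactly on a compact set.
Assun\c c\~ao, Ferreira, and Prudente~\cite{AFP} extended to this problem the
conditional gradient method~\cite{FW}, its composite version~\cite{MF}, and its
multiobjective version~\cite{AFP21}. Their main convergence theorem
\cite[Theorem~8]{AFP} states that {\it every limit point of a sequence generated
with Armijo step sizes is Pareto critical}. It requires neither a Lipschitz
condition nor convexity of the $h_j$.

The proof in \cite{AFP} has the same plan as the classical one in
\cite[Section~2.2]{Bertsekas}. One first characterizes the zeros of a gap
function and proves its semicontinuity. A first-order expansion then shows that
the line search is finite. Finally, one takes a convergent subsequence,
distinguishes whether or not the step sizes tend to zero along it, and, if they
do, passes to the limit in a second expansion made at a rejected step. In
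\cite{AFP} this takes four nested subsequences. The shortest proof we know is
that of Yagishita \cite[Theorem~3.1]{Yagishita}, for $m=1$. It also allows
nonmonotone searches and some unbounded domains, but it keeps the two lemmas on
the gap, the two expansions, and the two cases when specialized to the present
setting. Also for $m=1$, Malitsky and Ochs \cite[Theorem~6]{MO} treat general
model functions, and show that the gap vanishes by contradiction along a
subsequence. The later multiobjective analyses \cite{GF,CTY} assume Lipschitz
or H\"older continuous gradients.

In this note we fix a tolerance $\varepsilon$ before looking at the sequence.
A single estimate shows that every iteration whose gap has size at least
$\varepsilon$ lowers the objectives by a fixed amount, so there are finitely
many such iterations. Near a noncritical point all iterations are of this kind,
for a suitable $\varepsilon$, and the theorem follows. The case of vanishing
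step sizes, which takes up most of the proofs in \cite{AFP,Yagishita}, never
arises, and there is no need to track which objective causes a rejection. The
same estimate proves that the line search is finite. It also shows that the gap
tends to zero, which \cite[Theorem~10]{AFP} obtains when both $g_j$ and
$\nabla h_j$ are Lipschitz continuous.

The ingredients are classical, and our contribution is the short proof obtained
by combining them. The mean value computation is the one applied to rejected
steps in \cite{Yagishita}. Bounding step sizes from below through uniform
continuity of the gradient is a device of unconstrained optimization
\cite[Section~14.2]{OR}, and uniform continuity is used for generalized
conditional gradient methods in \cite{YZS,MO}. Excluding a limit point by a
uniform decrease around it is the principle behind Polak's algorithm
models~\cite{Polak}. No result from any of these works is needed below.

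Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem}
states the assumptions and defines the gap function. Section~\ref{sec:method}
contains the method, the proof, and a complexity corollary.
Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusions}
concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\J:=\{1,\ldots,m\}$, and use the Euclidean inner product and norm. If
$g_j(x)$ is finite, the difference quotients of the convex function $g_j$ at $x$
are monotone. Hence the directional derivative
\begin{equation}\label{eq:dirder}
f_j'(x;d)=\lim_{s\downarrow0}\frac{g_j(x+sd)-g_j(x)}{s}
+\langle\nabla h_j(x),d\rangle
\end{equation}
exists in $[-\infty,+\infty]$. A point $x$ at which all $g_j$ are finite is
{\it Pareto critical} if $\max_{j\in\J}f_j'(x;d)\ge0$ for every $d\in\R^n$.

Besides the mean value theorem, we use two facts about a nonempty compact set:
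a continuous function on it is uniformly continuous, and a lower semicontinuous
real function on it attains its minimum.

\section{The multiobjective composite optimization problem}\label{sec:problem}

The standing assumptions are those of \cite{AFP}:
\begin{itemize}
\item[{\bf (A1)}] each $h_j:\R^n\to\R$ is continuously differentiable;
\item[{\bf (A2)}] each $g_j:\R^n\to\R\cup\{+\infty\}$ is a proper lower
semicontinuous convex function;
\item[{\bf (A3)}] the convex set
$D:=\{x\in\R^n\mid g_j(x)<+\infty\ \text{for all } j\in\J\}$ is compact.
\end{itemize}
We fix $\Omega>0$ such that $\|x-y\|\le\Omega$ for all $x,y\in D$.

\begin{remark}
In \cite{AFP}, continuous differentiability is part of the statement of the
problem in Section~1 and is used in the proofs of Lemma~5(iii) and Theorem~8,
although the item labeled (A1) there says only ``differentiable''. With
differentiability alone the theorem is false; see Section~\ref{sec:example}.
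\end{remark}

\subsection{The gap function}

For $x\in D$ and $u\in\R^n$, put
\begin{equation}\label{eq:gap}
\psi(x,u):=\max_{j\in\J}\big(g_j(u)-g_j(x)+\langle\nabla h_j(x),u-x\rangle\big),
\qquad \theta(x):=\min_{u\in\R^n}\psi(x,u).
\end{equation}
The function $\psi(x,\cdot)$ is lower semicontinuous and finite exactly on $D$,
so the minimum is attained, and every minimizer lies in $D$. Since
$\psi(x,x)=0$, the {\it gap} $\theta(x)$ is nonpositive.

\section{The generalized conditional gradient method}\label{sec:method}

We recall the method and the line search of \cite{AFP}. The parameters are
$\zeta\in(0,1)$ and $0<\omega_1<\omega_2<1$.

\begin{algorithm}\label{alg}
Given $x^0\in D$, repeat the following for $k=0,1,\ldots$
\begin{description}
\item[Step 1.] Take any minimizer $p(x^k)$ of $\psi(x^k,\cdot)$, and put
$d^k:=p(x^k)-x^k$.
\item[Step 2.] Stop if the optimal value $\theta(x^k)$ is zero.
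\item[Step 3.] Select a step size $\lambda_k\in(0,1]$ and move to
$x^{k+1}:=x^k+\lambda_kd^k$.
\end{description}
\end{algorithm}

\begin{Armijo}
Try $t_0=1$, and after each rejected $t_\ell$ try any
$t_{\ell+1}\in[\omega_1t_\ell,\omega_2t_\ell]$. The step size $\lambda_k$ is the
first trial value $t$ such that
\begin{equation}\label{eq:armijo}
f_j(x^k+td^k)-f_j(x^k)\le\zeta t\,\theta(x^k),\qquad\forall j\in\J.
\end{equation}
\end{Armijo}

Since $D$ is convex and closed, it contains the iterates, the segments
$[x^k,p(x^k)]$, and all limit points of the iterates.

\subsection{Convergence analysis using Armijo step sizes}

Item (iii) below contains \cite[Theorem~8]{AFP}.

\begin{theorem}\label{th:main}
Under (A1)--(A3), every run of Algorithm~\ref{alg} with Armijo step sizes has
the following properties:
\begin{itemize}
\item[(i)] each line search ends after finitely many trials;
\item[(ii)] for each $\varepsilon>0$, only finitely many $k$ satisfy
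$\theta(x^k)\le-\varepsilon$, so that $\theta(x^k)\to0$ if the run is infinite;
\item[(iii)] every limit point of $(x^k)$ is Pareto critical, and so is the last
iterate if the run is finite.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. The gradients are uniformly continuous on $D$, so there is
$\delta\in(0,1]$ such that, for all $j\in\J$ and all $x,y\in D$ with
$\|y-x\|\le\delta\Omega$,
\begin{equation}\label{eq:delta}
\|\nabla h_j(y)-\nabla h_j(x)\|\le(1-\zeta)\varepsilon/\Omega.
\end{equation}
Let $\theta(x^k)\le-\varepsilon$, $t\in(0,\delta]$, and $j\in\J$. By the
convexity of $g_j$ and the mean value theorem for $h_j$, there is
$y\in[x^k,x^k+td^k]$ such that
\begin{equation}\label{eq:key}
\begin{aligned}
\frac{f_j(x^k+td^k)-f_j(x^k)}{t}
&\le g_j(p(x^k))-g_j(x^k)+\langle\nabla h_j(y),d^k\rangle\\
&\le\theta(x^k)+\langle\nabla h_j(y)-\nabla h_j(x^k),d^k\rangle\\
&\le\theta(x^k)+(1-\zeta)\varepsilon\;\le\;\zeta\theta(x^k),
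\end{aligned}
\end{equation}
where we used $\theta(x^k)=\psi(x^k,p(x^k))$, then \eqref{eq:delta} and
$\|d^k\|\le\Omega$. Thus every $t\in(0,\delta]$ passes the test
\eqref{eq:armijo}. As $t_\ell\le\omega_2^\ell$ and $\varepsilon$ is arbitrary,
this proves (i). Only trial values larger than $\delta$ can be rejected, so
$\lambda_k\ge\omega_1\delta$, and iteration $k$ lowers $f_1$ by at least
$\zeta\omega_1\delta\varepsilon$. No iteration raises $f_1$, and $f_1$ is bounded
below on $D$ by lower semicontinuity. This proves (ii).

Now let $\bar x\in D$ be a point that is not Pareto critical, and take $d$ with
$f_j'(\bar x;d)<0$ for all $j$. By \eqref{eq:dirder}, the point $u:=\bar x+sd$
satisfies $\psi(\bar x,u)<0$ for a small $s>0$. Choose $\varepsilon>0$ with
$\psi(\bar x,u)<-\varepsilon$. Since each $g_j$ is lower semicontinuous and each
$\nabla h_j$ is continuous, this strict inequality persists on a neighborhood
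$U$ of $\bar x$:
\[
\theta(x)\le\psi(x,u)<-\varepsilon,\qquad\forall x\in U\cap D.
\]
Hence the algorithm cannot stop at $\bar x$ and, by (ii), $x^k\in U$ for only
finitely many $k$. This proves (iii).
\end{proof}

\subsection{Iteration-complexity bounds}

With Lipschitz gradients the threshold $\delta$ becomes explicit, and the count
gives a complexity bound. The computation is that of
\cite[Lemmas~6 and~9]{AFP}, except that we need no Lipschitz condition on the
$g_j$. Put
\[
\Delta:=\min_{j\in\J}\Big(f_j(x^0)-\min_{x\in D}f_j(x)\Big).
\]

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{th:main}, let each $\nabla h_j$ be Lipschitz
continuous on $D$ with constant $L>0$. Let $M>0$ be an upper bound for all
$|\theta(x^k)|$; the value $M=\Delta+L\Omega^2/2$ is always admissible. Put
$\gamma:=\min\{1/M,\ 2\omega_1(1-\zeta)/(L\Omega^2)\}$. Then
\begin{itemize}
\item[(i)] $\min_{0\le k<N}|\theta(x^k)|\le\sqrt{\Delta/(\zeta\gamma N)}$
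whenever $x^0,\ldots,x^{N-1}$ are defined;
\item[(ii)] for each $\varepsilon>0$, at most $\Delta/(\zeta\gamma\varepsilon^2)$
iterations have $|\theta(x^k)|>\varepsilon$, and each of them makes at most
$1+\ln(\gamma\varepsilon)/\ln\omega_2$ trials.
\end{itemize}
\end{corollary}

\begin{proof}
Integrating $\nabla h_j$ along the segment, in place of the mean value theorem
in \eqref{eq:key}, gives
\begin{equation}\label{eq:lip}
\frac{f_j(x^k+td^k)-f_j(x^k)}{t}\le\theta(x^k)+\frac{L}{2}\,t\,\|d^k\|^2,
\qquad\forall t\in(0,1],\ \forall j\in\J.
\end{equation}
Taking $t=1$ and using $f_j(x^k)\le f_j(x^0)$, we get
$|\theta(x^k)|\le\Delta+L\Omega^2/2$. By \eqref{eq:lip}, every rejected trial
value exceeds $2(1-\zeta)|\theta(x^k)|/(L\Omega^2)$, whence
\[
\lambda_k\ge\min\Big\{1,\frac{2\omega_1(1-\zeta)}{L\Omega^2}|\theta(x^k)|\Big\}
\ge\gamma|\theta(x^k)|.
\]
Summing \eqref{eq:armijo} yields $\zeta\gamma\sum_k\theta(x^k)^2\le\Delta$,
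which gives (i) and the first claim in (ii). If $|\theta(x^k)|>\varepsilon$ and
$\lambda_k=t_\ell$, then $\gamma\varepsilon<\lambda_k\le\omega_2^\ell$, which
bounds the number $\ell+1$ of trials.
\end{proof}

\begin{remark}
If the $g_j$ are Lipschitz continuous on $D$ with constant $L_G$, and
$\rho:=\max_{j\in\J,\,x\in D}\|\nabla h_j(x)\|$, then \eqref{eq:gap} allows
$M=(\rho+L_G)\Omega$. With this choice $\gamma$ is the constant of \cite{AFP},
and Corollary~\ref{cor:rate} implies the bounds in
\cite[Theorems~10 and~13]{AFP}.
\end{remark}

\begin{remark}
For $L$-Lipschitz gradients, \cite{AFP} also considers the adaptive step size
$\lambda_k=\min\{1,|\theta(x^k)|/(L\|d^k\|^2)\}$. By \eqref{eq:lip}, it
satisfies \eqref{eq:armijo} with $\zeta=1/2$. Moreover,
$\lambda_k\ge\min\{1,\varepsilon/(L\Omega^2)\}$ when
$\theta(x^k)\le-\varepsilon$. The proof of items (ii) and (iii) of
Theorem~\ref{th:main} therefore applies to it, and gives
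\cite[Theorem~16]{AFP}.
\end{remark}

\section{An example with a discontinuous gradient}\label{sec:example}

We show that (A1) cannot be weakened to differentiability. Let $n=m=1$, let $g$
be the indicator function of $[-1,1]$, and let
\[
h(x):=\begin{cases}
x+x^2, & x\le0,\\[2pt]
x+x^2-\dfrac{x^2}{4\pi}\sin\dfrac{2\pi}{x}, & x>0.
\end{cases}
\]
The function $h$ is differentiable everywhere, and $h'$ is continuous except at
$0$. Since $h'(0)=1$, the origin is not critical. Take $\zeta=2/3$,
$\omega_1=1/3$, $\omega_2=1/2$, and $x^0=1/2$.

Suppose that the current iterate is $x=2^{-i}$ for an integer $i\ge1$. Then
$h'(x)=3/2+2x$, so $p(x)=-1$ and $\theta(x)=-(1+x)h'(x)$. At the trial point
$y=x-t(1+x)$, the test \eqref{eq:armijo} reads
\[
\frac{h(x)-h(y)}{x-y}\ge\zeta h'(x)=1+\frac{4x}{3}.
\]
For $y\le0$ and for $y=x/2$ the left side equals $1+x+y$. Hence every trial
point $y\le0$ is rejected, while $y=x/2$ is accepted. Let the successive
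displacements $x-y$ be
\[
1+x,\quad 2^{-1},\quad 2^{-2},\quad\ldots,\quad 2^{-i-1}.
\]
The first corresponds to $t=1$, and all consecutive ratios lie in $[1/3,1/2]$,
so these trials are admissible. Only the last is accepted, and the next iterate
is $x/2$. Thus $x^k=2^{-k-1}$ is a run of Algorithm~\ref{alg} with Armijo step
sizes, and it converges to a point that is not critical.

\section{Conclusions}\label{sec:conclusions}

The convergence theorem of \cite{AFP} follows from the single estimate
\eqref{eq:key}, once the tolerance is fixed in advance. Under the original
assumptions, that estimate also gives finiteness of the line search and
convergence of the gap to zero. In particular, the stopping test
$|\theta(x^k)|\le\varepsilon$ is met after finitely many iterations without any
Lipschitz condition. We have not revisited the rates of \cite{AFP} for convex
objectives, which rest on a different argument.

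\end{document}
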